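# An All-or-Nothing Law for Stealthy Attacks on Expanding Nonlinear Plants with State Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unstable plants are known to admit sensor attacks that destroy them while evading every intrusion detector. We ask whether they admit stealthy attacks of any milder kind. Consider a nonlinear plant with additive Gaussian noise that separates all pairs of trajectories exponentially, and whose sensors report the state. We prove that every strictly stealthy attack either is identically zero or makes the state diverge exponentially with positive probability. An $\epsilon$-stealthy attack whose injection stays bounded away from zero causes divergence with probability at least $1-\epsilon$. To inject a small error $\delta$ with probability one half, the attacker must accept a combined risk of detection and divergence of at least $\exp(-C\delta^{-2}\log^2(1/\delta))$. An example shows that this exponent is optimal up to the logarithm. For noisy sensors we prove a version that holds to every order in the noise level, on smooth expanding plants regulated near an equilibrium. For linear Gaussian plants and attackers that observe only the sensors, we give a necessary and sufficient rank condition.

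## I. Introduction

An attacker who controls the sensors of a feedback loop need not want to destroy the plant. It may prefer to bias the operating point, waste energy or falsify a record, and leave the plant running. A vulnerability analysis should therefore determine which of these outcomes are possible without detection.

Much of the existing analysis concerns the worst outcome. For linear time-invariant (LTI) plants, Mo and Sinopoli [1] characterize when false data can destabilize the loop while passing a residual test. Bai, Gupta and Pasqualetti [2], [3] quantify the largest estimation error at a given level of stealthiness against arbitrary detectors. Guo et al. [4] optimize over linear attacks that preserve the distribution of the Kalman innovation. Recent work optimizes damage against a likelihood or divergence measure of detectability, for linear [5] and nonlinear [6] dynamics.

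The work closest to ours is that of Khazraei and Pajic [7], [8]. They require stealthiness against every detector, uniformly in time. For an incrementally unstable plant in an incrementally exponentially stable loop, they construct one such attack, in which the instability amplifies a small initial discrepancy without bound. Their result leaves open whether the divergence is a feature of that construction or is forced by stealthiness.

Guarantees that an undetected attacker must be nearly truthful are known from dynamic watermarking. Satchidanandan and Kumar [9] restrict such an attacker to distortion of zero average power, using an excitation that is kept secret. They also observe that, without the secret, the attacker can report a simulation of the plant.

We show that for strongly unstable plants an attacker who wants the plant to survive is constrained even when nothing is secret. To our knowledge this question has not been studied. Call the *risk* of an attack the sum of its stealthiness level $\epsilon$ and the probability that it makes the state diverge exponentially. We allow any causal controller under which the attack-free state grows subexponentially. The results are as follows.

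1. For expanding nonlinear plants with noise-free state sensors, only the zero attack has zero risk. The long-run probability of a non-negligible injection is at most the risk, and there is a quantitative bound at every time (Theorem 1). No differentiability is needed.
2. The exponent in that bound is optimal up to a logarithmic factor. On one fixed nonlinear plant, errors of size $\delta$ can be injected for $e^{c/\delta^2}$ steps at risk $e^{-c/\delta^2}$ (Theorem 2). On a linear expanding plant, a single such error needs risk of order at least $\delta^2$.
3. Suppose the plant is smooth and expanding, the sensors are arbitrary, and the process noise and attack-free input are of size $\sigma$. Then a zero-risk attack changes smooth statistics of the state by less than any power of $\sigma$ (Theorem 3).
4. For LTI plants with noisy sensors, a zero-risk attack preserves the law of the unstable modes. For attackers that observe only the sensors, a rank condition on the steady-state Kalman gain decides whether a nonzero zero-risk attack exists (Theorem 4). With one output, one exponentially unstable mode rules it out.

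Section II proves two lemmas, and Sections III and IV give the model. Section V contains the theorems. Section VI treats an inverted pendulum, and Section VII concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $y_{0:t}=(y_0,\dots,y_t)$. A sequence $z_t$ is *subexponential* if $b^{-t}\|z_t\|\to0$ for every $b>1$. The letters $C,c$ denote positive constants that may change from line to line, except in Section V-C, where $C$ is the output matrix.

## II. Preliminaries

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be continuous. Write $x(t,\xi,U)$ for the solution of $x_{t+1}=f(x_t,u_t)+w_t$ that starts at $\xi$, with input sequence $U=(u_t,w_t)_{t\ge0}$.

**Definition 1.** The plant is *expanding* if there are $c>0$ and $\rho>1$ such that
$$\|x(t,\xi_1,U)-x(t,\xi_2,U)\|\ge c\rho^t\|\xi_1-\xi_2\|$$
for all $\xi_1,\xi_2$, all $U$ and all $t\ge0$.

This reverses the inequality that defines incremental exponential stability, and it is stronger than the incremental instability of [7]. It holds, for example, when $n=1$ and $\partial f/\partial x\ge\rho>1$. The next lemma uses the extremal norm construction of Rota and Strang [10].

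**Lemma 1.** *If the plant is expanding, there are $b>1$ and a finite set $\mathcal L\subset\mathbb R^n$ such that $|s|_*=\max_{\ell\in\mathcal L}\ell^Ts$ is a norm, $|s|_*\ge\|s\|$, and*
$$|f(x,u)-f(x',u)|_*\ge b\,|x-x'|_*\quad\text{for all }x,x',u.\tag{1}$$

*Proof.* By the case $t=1$, the map $f(\cdot,u)$ is injective and has closed image. Its image is open by invariance of domain. So it is a bijection with a Lipschitz inverse $g_u$.

Let $\mathcal J$ be the set of all Jacobians $Dg_u(z)$ that exist, and take $J_1,\dots,J_k\in\mathcal J$. The inverse of a $k$-step solution map is a composition of maps $z\mapsto g_u(z-w)$. We can choose the translations $w$ so that each factor is evaluated at a prescribed point. Hence $J_k\cdots J_1$ is a Jacobian of such an inverse, and $\|J_k\cdots J_1\|\le c^{-1}\rho^{-k}$. It follows that
$$\|s\|'=\sup_{k\ge0}\ \sup_{J_i\in\mathcal J}\rho^k\|J_k\cdots J_1s\|$$
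is a norm with $\|Js\|'\le\|s\|'/\rho$ for all $J\in\mathcal J$.

By Rademacher's theorem and mollification, each $g_u$ is $1/\rho$-Lipschitz in this norm. Approximate the norm by a polyhedral one to within a factor smaller than $\rho$, and rescale. ∎

The second lemma is the main tool. It concerns two dependent sequences: a white noise $w$, and a sequence $r$ that is nearly a white noise. It says that $r$ is unlikely to exceed $w$ along directions that are chosen before $w$ is seen. The proof uses the standard exponential change of measure.

**Lemma 2.** *Fix $\Sigma\succeq0$, a finite set $\mathcal L\subset\mathbb R^n$ and $b>1$. There are constants $C,\gamma$ with the following property. Suppose that:*

- *$w_j\sim N(0,\Sigma)$ is $\mathcal F_{j+1}$-measurable and independent of $\mathcal F_j$, where $(\mathcal F_j)_{j\ge0}$ is a filtration;*
- *$\ell_j\in\mathcal L\cup\{0\}$ is $\mathcal F_j$-measurable, and $E\in\mathcal F_0$;*
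- *a random sequence $r$ and a random weight $\chi\in[0,1]$ satisfy $\mathbb E[\chi\,g(r)]\le M\,\mathbb E[g(w)]$ for all measurable $g\ge0$;*
- *almost surely on $E\cap\{\chi>0\}$,*
$$\sum_{j\ge0}b^{-j-1}\ell_j^T(r_j-w_j)\ge\delta.\tag{2}$$

*Then, for every $\tau\ge1$,*
$$\mathbb P(E)\le CM\tau^\gamma e^{-\tau\delta}+e^{C\tau^2}\sqrt{\mathbb E[(1-\chi)\mathbf 1_E]}.\tag{3}$$

*Proof.* By the third hypothesis, the series in (2) converges absolutely almost surely on $\{\chi>0\}$. Put $\tau_j=\tau b^{-j-1}$ and
$$e_j(\ell,z)=\exp\big(\tau_j\ell^Tz-\tfrac12\tau_j^2\ell^T\Sigma\ell\big),$$
and define
$$L=\prod_{j\ge0}e_j(\ell_j,w_j),\qquad Z(r)=\prod_{j\ge0}\ \max_{\ell\in\mathcal L\cup\{0\}}e_j(\ell,r_j).$$
The partial products of $L$ form a martingale with second moments at most $\exp(\sum_j\tau_j^2\max_\ell\ell^T\Sigma\ell)$. Hence $\mathbb E[L\mid\mathcal F_0]=1$ and $\mathbb EL^2\le e^{2C\tau^2}$. On $E\cap\{\chi>0\}$, inequality (2) gives
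$$e^{\tau\delta}L\le\prod_j e_j(\ell_j,r_j)\le Z(r).\tag{4}$$

The factors of $Z(w)$ are independent and at least one. Each has mean at most $|\mathcal L|+1$. If $\tau_j\le1$, Jensen's inequality also bounds the mean by $\big(\mathbb E\exp\max_\ell|\ell^Tw_j|\big)^{\tau_j}\le e^{C\tau_j}$. At most $\log_b\tau$ indices have $\tau_j>1$, and the remaining $\tau_j$ sum to at most $b/(b-1)$. Therefore
$$\mathbb EZ(w)\le C\tau^\gamma,\qquad\gamma=\log_b(|\mathcal L|+1).$$

Now write
$$\mathbb P(E)=\mathbb E[L\chi\mathbf 1_E]+\mathbb E[L(1-\chi)\mathbf 1_E].$$
By (4), the first term is at most $e^{-\tau\delta}M\,\mathbb EZ(w)$. The second is bounded by the Cauchy–Schwarz inequality, since $(1-\chi)^2\le1-\chi$. ∎

## III. System Model

We use the architecture of [7], with the loop started at time zero.

*1) Plant.* The dynamics are
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t.\tag{5}$$
Here $f$ is continuous and $h$ is measurable. The initial state $x_0$ and the noises $w_t\sim N(0,\Sigma_w)$ and $v_t\sim N(0,\Sigma_v)$ are independent. The covariances may be singular. We say that the plant has *state sensors* if $h(x)=x$ and $v_t=0$.

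*2) Controller.* The input $u_t$ is any measurable function of the received measurements $y^c_{0:t}$. **Throughout, we assume that the attack-free state is almost surely subexponential.** By the Borel–Cantelli lemma, this holds if $\sup_t\mathbb E\|x_t\|<\infty$.

*3) Attack.* Under attack, the state is denoted by $x^a_t$ and the true measurement by $y^a_t=h(x^a_t)+v_t$. The controller receives
$$y^c_t=y^a_t+a_t.$$
The injection $a_t$ is measurable with respect to $\mathcal F_t=\sigma(x_0,w_{0:t-1},v_{0:t},\zeta)$, where $\zeta$ is an independent random seed. Thus the attacker controls all sensors and may know all past and current states and inputs. It does not know future noise. Attacks that begin at a later time are included.

*4) Detector.* A detector sees $Y=(y^c_t)_{t\ge0}$. Let $\mathbf P$ be the law of $Y$ without attack and $\mathbf Q$ its law under attack.

## IV. Formalizing the Attacker's Risk

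**Definition 2** ([7])**.** An attack is *$\epsilon$-stealthy* if, for every $t$ and every detector based on $y^c_{0:t}$, the probabilities of false alarm and missed detection sum to at least $1-\epsilon$. It is *strictly stealthy* if this holds with $\epsilon=0$.

Finite-horizon events approximate all events. The definition is therefore equivalent to $\sup_D|\mathbf Q(D)-\mathbf P(D)|\le\epsilon$.

**Definition 3.** The *divergence event* is
$$\mathcal B=\Big\{\liminf_{t\to\infty}\tfrac1t\log\|x^a_t\|>0\Big\}.$$
The *risk* of an $\epsilon$-stealthy attack is $\eta=\epsilon+\mathbb P(\mathcal B)$.

On $\mathcal B$, the attack achieves the goal $\|x^a_t\|\ge\alpha$ of [7] for every $\alpha$. Outside $\mathcal B$,
$$\liminf_{t\to\infty}b^{-t}\|x^a_t\|=0\quad\text{for every }b>1.\tag{6}$$

By the Lebesgue decomposition, there is a set $\mathcal N$ with $\mathbf P(\mathcal N)=0$ outside which $\mathbf Q$ has a finite density $q$ with respect to $\mathbf P$. Note that $\mathbf Q(\mathcal N)\le\epsilon$. Define
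$$\chi_0=\mathbf 1_{\{Y\notin\mathcal N\}}\min\{1,1/q(Y)\},\qquad\chi=\chi_0\mathbf 1_{\mathcal B^c}.$$
For $g\ge0$ we have $\mathbb E[\chi_0g(Y)]=\int g\min\{q,1\}\,d\mathbf P$. Hence
$$\mathbb E[\chi_0g(Y)]\le\int g\,d\mathbf P,\qquad\mathbb E[1-\chi_0]\le\epsilon,\qquad\mathbb E[1-\chi]\le\eta.\tag{7}$$
In particular, a property of $Y$ that holds $\mathbf P$-almost surely also holds almost surely on $\{\chi_0>0\}$.

## V. Analysis of Stealthy Attacks That Spare the Plant

**Theorem 1.** *Suppose the plant is expanding and has state sensors. There are constants $C,\gamma$, depending only on $f$ and $\Sigma_w$, such that every $\epsilon$-stealthy attack with risk $\eta$ satisfies the following.*

*(i) For all $t\ge0$, $\delta>0$ and $\tau\ge1$,*
$$\mathbb P(\|a_t\|\ge\delta)\le C\tau^\gamma e^{-\tau\delta}+e^{C\tau^2}\sqrt\eta.\tag{8}$$
*In particular, if $\eta=0$, then $a_t=0$ almost surely for all $t$.*

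*(ii) If $\mathbb P(\|a_t\|\ge\delta)\ge\frac12$ for some $t$ and some $\delta\le\frac12$, then*
$$\eta\ge\exp\big(-C\delta^{-2}\log^2(1/\delta)\big).$$

*(iii) For every $\delta>0$,*
$$\limsup_{t\to\infty}\mathbb P(\|a_t\|\ge\delta)\le\epsilon+\mathbb P(\mathcal B).$$

*Proof.* (i) Define
$$s_t=x^a_t-y^c_t=-a_t,\qquad d_t=f(x^a_t,u_t)-f(y^c_t,u_t),\qquad r_t=y^c_{t+1}-f(y^c_t,u_t).$$
The residual sequence $r$ is a function of $Y$, and it equals $w$ when there is no attack. By (7), it satisfies the third hypothesis of Lemma 2 with $M=1$. From (5),
$$r_t-w_t=d_t-s_{t+1}.\tag{9}$$

Take $b$ and $\mathcal L$ from Lemma 1. Let $\ell_t$ be the first element of $\mathcal L$, in a fixed order, with $\ell_t^Td_t=|d_t|_*$. It is $\mathcal F_t$-measurable. By (1) and (9),
$$\ell_t^T(r_t-w_t)\ge b|s_t|_*-|s_{t+1}|_*.$$
These inequalities telescope:
$$\sum_{j=0}^{k-1}b^{-j-1}\ell_{t+j}^T(r_{t+j}-w_{t+j})\ge|s_t|_*-b^{-k}|s_{t+k}|_*.$$
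Almost surely on $\{\chi>0\}$, the sequences $y^c$, $r$ and $w$ are subexponential and (6) holds. So the series converges, and the last term tends to zero along a subsequence. This gives
$$\sum_{j\ge0}b^{-j-1}\ell_{t+j}^T(r_{t+j}-w_{t+j})\ge\|a_t\|\quad\text{a.s. on }\{\chi>0\}.\tag{10}$$
Lemma 2, applied from time $t$ with $E=\{\|a_t\|\ge\delta\}$, proves (8). If $\eta=0$, let $\tau\to\infty$.

(ii) Take $\tau=C_1\delta^{-1}\log(1/\delta)$. For a large enough constant $C_1$, the first term of (8) is at most $1/4$ for all $\delta\le1/2$. Hence $\eta\ge e^{-2C\tau^2}/16$. Enlarging $C$ gives the claim.

(iii) For $M\ge1$, let
$$G_M=\mathcal B^c\cap\{Y\notin\mathcal N,\ q(Y)\le M\},\qquad D_t=\{\mathbb P(G_M\mid\mathcal F_t)\ge\tfrac12\}.$$
By Lévy's zero–one law, $\mathbb P(D_t\triangle G_M)\to0$. The weight $\mathbf 1_{G_M}$ satisfies the third hypothesis of Lemma 2 with constant $M$, and (10) holds on $G_M$. Apply the lemma from time $t$ with this weight and with $E=D_t\cap\{\|a_t\|\ge\delta\}$. Letting $t\to\infty$ with $\tau$ fixed gives
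$$\limsup_{t\to\infty}\mathbb P\big(G_M\cap\{\|a_t\|\ge\delta\}\big)\le CM\tau^\gamma e^{-\tau\delta}.$$
Since $\tau$ is arbitrary, the left side is zero. As $M\to\infty$, the events $G_M$ increase to $\mathcal B^c\cap\{Y\notin\mathcal N\}$. The complement of this event has probability at most $\mathbb P(\mathcal B)+\epsilon$. ∎

By (iii), *every* $\epsilon$-stealthy attack with $\|a_t\|\ge\delta$ for all large $t$ causes exponential divergence with probability at least $1-\epsilon$. On these plants, the divergence found in [7] is thus a consequence of stealthiness and persistence alone.

**Remark 1.** The bound in (iii) is attained. Let $\Sigma_w\ne0$, and report the simulation $y^c_{t+1}=f(y^c_t,u_t)+w'_t$ of [9, Sec. IV], where $y^c_0=x_0$ and $w'$ is an independent copy of $w$. This attack is strictly stealthy. By (9), $\sup_{t\ge1}\mathbb P(\|a_t\|<\delta)\to0$ as $\delta\to0$, so (iii) gives $\mathbb P(\mathcal B)=1$. Launching it with any prescribed probability, and doing nothing otherwise, gives equality in (iii).

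**Remark 2.** Unlike watermarking, Theorem 1 needs no secret and no extra excitation. It does not prevent destructive attacks, and it relies on stealthiness against all detectors, whereas [9] uses fixed tests.

### A. Sharpness of the Risk Bound

For a linear expanding plant $f(x,u)=Ax+Bu$ with state sensors, the risk is much larger than (ii) requires. On $\{\chi>0\}$, identity (9) gives
$$s_t+W=\sum_{j\ge0}A^{-j-1}r_{t+j},\qquad W=\sum_{j\ge0}A^{-j-1}w_{t+j}.$$
By (7), the laws of $s_t+W$ and $W$ are within $\eta$ in total variation. Since $W$ is a centered Gaussian independent of $s_t$, we get $\mathbb E[1-\cos(\omega^Ts_t)]\le C\eta$ for $\|\omega\|\le1$. Averaging over $\omega$ yields
$$\mathbb E\min\{1,\|a_t\|^2\}\le C\eta.$$

No polynomial bound of this kind holds for all nonlinear expanding plants. Consider the scalar loop with a state sensor
$$x_{t+1}=F(x_t-u_t)+w_t,\qquad u_t=y^c_t,\qquad F(s)=s\,(3+\sin\log|s|),\tag{11}$$
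where $F(0)=0$ and $x_0,w_t\sim N(0,1)$. Away from zero, $F'\in[3-\sqrt2,\,3+\sqrt2]$. So the plant is Lipschitz and expanding. The attack-free loop is $x_{t+1}=w_t$, which is incrementally exponentially stable.

**Theorem 2.** *For the loop (11) there is $c>0$ with the following property. For every small enough $\delta>0$, there is a strictly stealthy attack such that, with probability at least $1-e^{-c/\delta^2}$,*
$$|a_t|\ge\delta\ \text{ for all }t\le e^{c/\delta^2},\qquad\text{and}\qquad a_t\to0.$$
*In particular, its risk is at most $e^{-c/\delta^2}$.*

*Proof.* The attack uses a random offset whose mean is cancelled by the nonlinearity.

*The offset.* Let $\kappa=e^{-2\pi}$. For any $\beta>0$ there are $\xi_2,\xi_4\in[\kappa\beta,\beta]$ with $F(\xi_2)=2\xi_2$ and $F(\xi_4)=4\xi_4$. Given $|m|\le\kappa\beta/3$, put mass $2|m|/\xi_2$ at $\operatorname{sgn}(m)\xi_2$ and mass $|m|/\xi_4$ at $-\operatorname{sgn}(m)\xi_4$. Split the remaining mass equally between $\pm\xi_2$. As $F$ is odd, a variable $\xi$ with this law satisfies
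$$\kappa\beta\le|\xi|\le\beta,\qquad\mathbb E\xi=m,\qquad\mathbb EF(\xi)=0.\tag{12}$$

*The attack.* Let $c_1$ be a small absolute constant, to be chosen below. Put
$$\beta=2\delta/\kappa,\qquad T=\big\lfloor e^{c_1^2/(16\beta^2)}\big\rfloor,\qquad\beta_t=\beta\,2^{-\max\{t-T,0\}}.$$
We have $x^a_t=d_{t-1}+w_{t-1}$ with $d_{t-1}=F(s_{t-1})$. For $t=0$, take $d_{-1}=0$ and $w_{-1}=x_0$. We maintain the following condition on the law of $d_{t-1}$ given $y^c_{0:t-1}$:
$$|d_{t-1}|\le16\beta_t,\qquad|m_t|\le\kappa\beta_t/3,\qquad\text{where }m_t=\mathbb E[d_{t-1}\mid y^c_{0:t-1}].\tag{13}$$
It holds at $t=0$.

Suppose (13) holds at time $t$, and work conditionally on $y^c_{0:t-1}$. Using fresh randomness, draw $\xi$ as in (12) with parameters $\beta_t$ and $m_t$. Set
$$z=x^a_t-\xi=w_{t-1}+X,\qquad X=d_{t-1}-\xi.$$
Then $X$ is centered and independent of $w_{t-1}$, and $|X|\le17\beta_t$. Let $\Psi$ be the distribution function of $z$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The attacker reports
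$$y^c_t=\Phi^{-1}(\Psi(z)).$$
This report is exactly $N(0,1)$ given the earlier reports, and together with them it determines $z$.

Call the step *regular* if $\beta_t(1+|z|)\le c_1$. Regularity is determined by the reports. After the first irregular step, the attacker reports independent $N(0,1)$ variables forever. The reports are therefore i.i.d. $N(0,1)$, and the attack is strictly stealthy.

*A regular step preserves (13).* Fix a regular value of $z$. For $|z'-z|\le17\beta_t$ we have $\phi(z')=(1+O(c_1))\phi(z)$. Here and below, the constants are absolute. Taylor's formula and $\mathbb EX=0$ give
$$|\Psi(z)-\Phi(z)|=|\mathbb E\Phi(z-X)-\Phi(z)|\le C\beta_t^2(1+|z|)\phi(z)\le Cc_1\beta_t\phi(z).$$
For small $c_1$, it follows that $|y^c_t-z|\le Cc_1\beta_t$.

The density of $z$ given $\xi$ is also $(1+O(c_1))\phi(z)$. So conditioning on $z$ changes the probabilities of $\xi$ by factors $1+O(c_1)$. By (12),
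$$|\mathbb E[F(\xi)\mid z]|\le Cc_1\beta_t.$$
Now $s_t=\xi+(z-y^c_t)$, and $F$ is Lipschitz. For small enough $c_1$ we obtain
$$\kappa\beta_t/2\le|s_t|\le2\beta_t,\qquad|d_t|\le8\beta_t,\qquad|m_{t+1}|\le\kappa\beta_t/6.$$
Since $\beta_{t+1}\ge\beta_t/2$, this implies (13) at time $t+1$.

*Probability of failure.* For small $\beta$, step $t$ can be the first irregular step only if $|w_{t-1}|>c_1/(2\beta_t)$. The total probability of this is at most
$$\sum_{t\ge0}2e^{-c_1^2/(8\beta_t^2)}\le2(T+2)e^{-c_1^2/(8\beta^2)}\le e^{-c/\delta^2}.$$
If all steps are regular, then $|a_t|\ge\delta$ for $t\le T$ and $a_t\to0$. In that case $x^a_t=y^c_t-a_t$ is almost surely subexponential. ∎

### B. Noisy Sensors

With measurement noise, a zero-risk attack need not vanish: an attacker who knows the state can replace $v_t$ by an independent copy. We ask instead whether the joint law of the state and the received data can change.

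Consider a family of loops indexed by $\sigma\in(0,1]$, with $f$ fixed and $\Sigma_w=\sigma^2\Sigma$. The sensors, the controller and the law of $x_0$ may depend on $\sigma$.

**Theorem 3.** *Let $f$ be expanding and $C^\infty$ near $(0,0)$, with $\|f(0,u)\|\le C\|u\|$ for all $u$. Suppose the attack-free inputs satisfy $\sup_{t,\sigma}\mathbb E\|u_t/\sigma\|^k<\infty$ for every $k$. Then for every bounded smooth $g$ and every integer $N\ge1$ there is $C_{g,N}$ such that*
$$\big|\mathbb E[g(x^a_t)\psi(y^c_{0:t})]-\mathbb E[g(x_t)\psi(y_{0:t})]\big|\le C_{g,N}(\eta+\sigma^N)$$
*for all $\sigma$, all attacks of risk $\eta$, all $t$, and all measurable $\psi$ with $|\psi|\le1$. The second expectation refers to the attack-free loop.*

*Proof.* We may assume that $\sigma$ is small. We construct a bounded function of the data that has nearly the same conditional expectation as $g(x^a_t)$ under every attack of small risk.

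*Localization.* By (1),
$$b|x^a_j|_*\le|x^a_{j+1}|_*+|f(0,u_j)|_*+|w_j|_*.$$
Iterating and using (6), we find that outside $\mathcal B$,
$$\|x^a_j\|+\|u_j\|\le C\sum_{i\ge0}b^{-i}\big(\|u_{j+i}\|+\|w_{j+i}\|\big).$$
Let $G_j=\{\|x^a_j\|+\|u_j\|\le\sqrt\sigma\}\in\mathcal F_j$. The inputs are functions of $Y$. So (7), Minkowski's inequality and Markov's inequality for the moment of order $2N$ give
$$\mathbb P(G_j^c)\le\eta+C\sigma^N.\tag{14}$$

*An operator on polynomials.* Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $2N$. For $\pi\in\mathcal P$, let $T_u\pi\in\mathcal P$ be the Taylor polynomial at $x=0$ of
$$x\mapsto\mathbb E\,\pi(f(x,u)+w_0).$$
The linear map $T_u$ fixes constants and is continuous in $(u,\sigma)$ near $(0,0)$.

At $(u,\sigma)=(0,0)$, it is block triangular with respect to degree. Its diagonal blocks are $\pi\mapsto\pi(A\,\cdot)$ on homogeneous polynomials, where $A=\partial_xf(0,0)$. By (1), all eigenvalues of $A$ have modulus at least $b$. The eigenvalues on $\mathcal P$ modulo constants are nonempty products of these.

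Hence there are $\vartheta<1$ and a norm on that quotient with the following property. For small $\sigma$ and $\|u\|\le\sqrt\sigma$, the map $T_u$ is invertible, and its inverse contracts the quotient by the factor $\vartheta$.

Let $\bar u_j=u_j\mathbf 1_{\{\|u_j\|\le\sqrt\sigma\}}$. Let $\pi_t\in\mathcal P$ be the Taylor polynomial of $g$ at zero, and set
$$\pi_{j+1}=T_{\bar u_j}^{-1}\pi_j\qquad(j\ge t).$$
Then $\pi_{j+1}$ is a function of $y^c_{0:j}$, and its nonconstant coefficients are $O(\vartheta^{j-t})$. Since $T_u$ fixes constants, also $\pi_{j+1}(0)-\pi_j(0)=O(\vartheta^{j-t})$. Thus $\pi_j$ converges to a constant polynomial $\Lambda(Y)$. The function $\Lambda$ is bounded, uniformly in $t$ and $\sigma$, and does not depend on the attack.

*An approximate martingale.* Put $X_j=\pi_j\big(x^a_j\mathbf 1_{\{\|x^a_j\|\le1\}}\big)$. Then $X_j\to\Lambda(Y)$ and $|X_{j+1}-X_j|\le C\vartheta^{j-t}$.

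On $G_j$, the identity $T_{u_j}\pi_{j+1}=\pi_j$ shows that $\mathbb E[X_{j+1}\mid\mathcal F_j]-X_j$ consists of two errors. One is a Taylor remainder of size $O(\vartheta^{j-t}\|x^a_j\|^{2N+1})$. The other comes from the truncation, which acts only if $\|w_j\|>1/2$. Both are $O(\vartheta^{j-t}\sigma^N)$. Likewise, $|g(x^a_t)-X_t|\le C\sigma^N$ on $G_t$.

Summing over $j$ and using (14) gives
$$\Big|\mathbb E[g(x^a_t)\psi]-\int\Lambda\psi\,d\mathbf Q\Big|\le C(\eta+\sigma^N).$$
The same bound holds for the zero attack, with $\eta=0$ and $\mathbf P$ in place of $\mathbf Q$. Finally, $|\int\Lambda\psi\,d(\mathbf Q-\mathbf P)|\le C\epsilon$. ∎

### C. LTI Systems

For LTI plants, exact statements hold with measurement noise and without expansion in every direction. Let $f(x,u)=Ax+Bu$ and $h(x)=Cx$. Let $\Pi$ be the spectral projection of $A$ for its eigenvalues of modulus greater than one. Let $A_u$ be the restriction of $A$ to the range of $\Pi$.

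Call an attack *sensor-informed* if $a_t$ depends only on $\zeta$ and $y^a_{0:t}$.

**Theorem 4.** *(i) Under any attack of zero risk, $(\Pi x^a_t,\,y^c_{0:t})$ has its attack-free law for every $t$.*

*(ii) Suppose also that $\Sigma_w,\Sigma_v\succ0$, that $(A,C)$ is detectable, and that $x_0$ is centered Gaussian with the steady-state prediction error covariance. Let $K$ be the steady-state Kalman predictor gain.*

- *If $\Pi K$ is injective, the only sensor-informed attack of zero risk is $a\equiv0$.*
- *Otherwise, some sensor-informed attack of zero risk does not tend to zero in probability.*

*For a plant with one output, $\Pi K$ is injective if and only if $A$ has an eigenvalue of modulus greater than one.*

*Proof.* (i) Without attack, $Bu_t=x_{t+1}-Ax_t-w_t$ is subexponential. Since $\mathbf Q=\mathbf P$, the sequence $Bu_t$ is also subexponential under attack. Solving the dynamics backward and using (6),
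$$\Pi x^a_t+W=-\sum_{j\ge0}A_u^{-j-1}\Pi Bu_{t+j},\qquad W=\sum_{j\ge0}A_u^{-j-1}\Pi w_{t+j}.$$
The right side of the first identity is a function of $Y$, and $W$ is independent of $\mathcal F_t$. So for bounded $\psi$, the product
$$\mathbb E\big[\psi(y^c_{0:t})e^{i\omega^T\Pi x^a_t}\big]\cdot\mathbb Ee^{i\omega^TW}$$
has its attack-free value. The second factor is a Gaussian characteristic function and never vanishes. Dividing by it proves (i).

(ii) Run the predictor
$$\hat x_{t+1}=A\hat x_t+Bu_t+Kz_t,\qquad z_t=y^a_t-C\hat x_t,\qquad\hat x_0=0.$$
Define $\hat x^c_t$ and $z^c_t$ in the same way from $y^c$.

The error $e_t=x^a_t-\hat x_t$ obeys $e_{t+1}=(A-KC)e_t+w_t-Kv_t$, whatever the attack. Hence $e$ is stationary, and $z$ is an i.i.d. $N(0,S)$ sequence, with $S\succ0$, that is independent of $\zeta$. The map $Y\mapsto z^c$ is invertible. So the attack is strictly stealthy exactly when $z^c$ has the law of $z$.

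The difference $s_t=\hat x_t-\hat x^c_t$ satisfies
$$s_{t+1}=As_t+K(z_t-z^c_t),\qquad s_0=0,\qquad a_t=z^c_t-z_t-Cs_t.\tag{15}$$
For a sensor-informed attack, induction shows that $s_t$ is a function of $\zeta$ and $z_{0:t-1}$.

Suppose the risk is zero. Then $\hat x^c$ and $e$ are subexponential, so $s_t=x^a_t-e_t-\hat x^c_t$ satisfies (6). Solving (15) backward gives
$$\Pi s_t+\sum_{j\ge0}A_u^{-j-1}\Pi Kz_{t+j}=\sum_{j\ge0}A_u^{-j-1}\Pi Kz^c_{t+j}.$$
The two sums have the same Gaussian law, and the first is independent of $s_t$. Comparing characteristic functions gives $\Pi s_t=0$ for all $t$. By (15), $\Pi K(z_t-z^c_t)=0$. If $\Pi K$ is injective, then $z^c=z$, $s=0$ and $a=0$.

Otherwise, take $\nu\ne0$ with $\Pi K\nu=0$. We apply the sign flip of [4] in this direction only. The reflection
$$R=I-\frac{2\nu\nu^TS^{-1}}{\nu^TS^{-1}\nu}$$
preserves $N(0,S)$. So reporting $y^c_t=C\hat x^c_t+Rz_t$ is strictly stealthy. By (15), $\Pi s_t=0$ for all $t$. Thus $s$ and $x^a=\hat x^c+s+e$ are subexponential, and the risk is zero. The injection $a_t=(R-I)z_t-Cs_t$ has an independent Gaussian summand of fixed nonzero covariance. It therefore does not tend to zero in probability.

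Finally, with one output, injectivity means $\Pi K\ne0$, which requires $\Pi\ne0$. Suppose $\Pi\ne0$ and $\Pi K=0$. A left eigenvector of $A$ with eigenvalue of modulus greater than one is then a left eigenvector of $A-KC$ with the same eigenvalue. This contradicts the stability of $A-KC$. ∎

**Remark 3.** A plant with two outputs and a single unstable mode falls in the second case of (ii). So the incremental instability of [7] does not by itself exclude nonzero attacks of zero risk.

## VI. Case Study

Lemma 2 also applies to some nonlinear plants that are unstable only locally and in one direction. Consider the inverted pendulum of [7], with its safe set $\mathbf S=(-\pi/3,\pi/3)$. Unlike [7], we assume that noise enters only through the torque and that there is one noise-free angle sensor. A semi-implicit Euler discretization has the form
$$\theta_{t+1}=(1+\beta)\theta_t-\beta\theta_{t-1}+k\sin\theta_t+u_t+w_t,\qquad y_t=\theta_t.$$
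Here $0<\beta<1$, $k>0$ and $w_t\sim N(0,\sigma^2)$ with $\sigma>0$. We set $\theta_{-1}=y^c_{-1}=a_{-1}=0$. The plant is not expanding, because its Jacobian determinant is $\beta<1$.

Let $0<\mu<1<\lambda$ be the roots of $z^2-(1+\beta+k/2)z+\beta$.

**Proposition 1.** *Fix an $\epsilon$-stealthy attack, a time $t$ and a horizon $T\ge1$. Let $p_0$ and $p_1$ be the probabilities that the true angle is outside $\mathbf S$ at some time in $[t,t+T]$, without and with the attack respectively. For all $\delta>0$ and $\tau\ge1$,*
$$\mathbb P\big(|a_t|\ge\mu|a_{t-1}|+\sigma\delta+5\lambda^{-T}\big)\le C\tau^\gamma e^{-\tau\delta}+e^{C\tau^2}\sqrt{\epsilon+p_0+p_1},$$
*where $C$ and $\gamma$ depend only on $\lambda$.*

*Proof.* Let $E$ be the event on the left. Let $\chi'$ be $\chi_0$ times the indicator that both $\theta^a$ and $y^c$ stay in $\mathbf S$ during $[t,t+T]$. By (7), $\mathbb E[1-\chi']\le\epsilon+p_0+p_1$.

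Put $s_j=-a_j$ and $V_j=s_j-\mu s_{j-1}$. Let $r_j$ be the value of the noise obtained by substituting $y^c$ for $\theta$ in the dynamics. Since $\cos\ge1/2$ on $\mathbf S$, on $\{\chi'>0\}$ we have
$$r_j-w_j=\lambda V_j-V_{j+1}+k_js_j\quad\text{for some }k_j\ge0,\qquad t\le j<t+T.$$

Let $\varsigma=\operatorname{sgn}s_t$. Let $J$ be the smaller of $T$ and the first $j\ge0$ with $\varsigma V_{t+j}\le0$. On $E$, induction gives $\varsigma s_{t+j}>0$ for $j<J$. The variable $\ell_j=\varsigma\mathbf 1_{\{j<J\}}$ is $\mathcal F_{t+j}$-measurable. On $E\cap\{\chi'>0\}$,
$$\sum_{j\ge0}\lambda^{-j-1}\ell_j(r_{t+j}-w_{t+j})\ge\varsigma V_t-\lambda^{-J}\varsigma V_{t+J}\ge\sigma\delta.$$
The last step holds because either $\varsigma V_{t+J}\le0$, or $J=T$ and $|V_{t+T}|\le4\pi/3<5$. Apply Lemma 2 to $r/\sigma$ and $w/\sigma$, with $\mathcal L=\{\pm1\}$ and $b=\lambda$. ∎

An injection that starts at zero can exceed $(\sigma\delta+5\lambda^{-T})/(1-\mu)$ only by passing through one of the events bounded in Proposition 1.

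## VII. Conclusion and Future Work

On an expanding plant with state sensors, a strictly stealthy attacker cannot alter any measurement without risking exponential divergence. An $\epsilon$-stealthy injection that stays bounded away from zero causes divergence with probability at least $1-\epsilon$. Nonlinearity can lower the risk of an error of size $\delta$ from order $\delta^2$ to $\exp(-\delta^{-2+o(1)})$, and no further.

Two questions remain open. For nonlinear plants with measurement noise, we proved preservation of the state statistics only to all orders in the noise level, and we do not know whether it is exact. For nonlinear plants with both stable and unstable directions, we treated only the pendulum, and we have no general counterpart of the rank condition in Theorem 4.
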